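# Learning Conserved Networks from Too Few Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arborescence network with $e$ edges and $\ell$ sinks can be reconstructed in polynomial time from flow data of rank $\ell$. This work determines how far that rank can be lowered. From arbitrary noise-free data of rank $\ell-k$, we find a consistent arborescence, and count all those with at most $\ell$ sinks, in time $2^{O(k)}$ times a polynomial. Under the Exponential Time Hypothesis the exponent is optimal, even for binary networks, and polynomial time is possible for $k=O(\log e)$ but impossible for $k=\omega(\log e)$. We also prove that one linear program recovers all but $O(k)$ junctions, and that the count above is at most $(k+1)^{O(k)}$, whatever the size of the network. Examples show that both bounds are sharp, and that both fail at $k=1$ when loops are allowed.

---

The layout of a network that distributes power, water or gas is often less well documented than the flows through it. Conservation ties the two together: each junction imposes a linear equation on the meter readings. Every new steady state can therefore rule out some layouts, and it is natural to ask how many are needed before the layout can be computed efficiently.

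Satya Jayadev, Narasimhan and Bhatt [1], following [2, 3], learn the conservation equations by singular value decomposition and then realize a graph from them. They reconstruct arborescences exactly, in polynomial time, from $n_s>e$ steady states. What their argument needs is that the data span all possible flows, that is, have rank $\ell$. Without this assumption the problem is NP-hard, as discussed in [4], and subset-sum heuristics have been studied by simulation [5]. For random data, linear programming solves a single binary linear system from about half the usual number of equations [6]. In matroid theory, an analogue over $GF(2)$ with one missing dimension is solvable in polynomial time [7]. The algorithms of [8] handle low-rank perturbations of graphs, but take the graph as given.

In this work we locate the boundary between the polynomial algorithm of [1] and NP-hardness. We allow the rank to fall short by $k$. This happens when too few steady states are recorded. It also happens, however many are recorded, when the demands obey $k$ linear dependencies. To our knowledge, no earlier exact algorithm for this problem has running time $f(k)$ times a fixed polynomial.

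Our contributions are: (i) polynomial-time recovery of all but $O(k)$ junctions (Theorem 2), (ii) a bound of $(k+1)^{O(k)}$ on the number of consistent arborescences (Corollary 2), (iii) exact reconstruction in time $2^{O(k)}$ times a polynomial (Theorem 5), (iv) a matching lower bound (Theorem 6), and (v) examples marking the limits of (i) and (ii).

## 1. Fitting Forests and Deficiency

The data form a nonnegative rational matrix $\mathbf X$ with $e$ rows and $n_s$ columns, no zero row, and rank $r$. Let $\mathbf v_c$ be the row of edge $c$, and let its *weight* $w(c)>0$ be the sum of that row. We number the edges $1,\dots,e$ by nondecreasing weight. Indicator vectors are written $\mathbf 1_c$ and $\mathbf 1_C$.

A *junction* consists of an incoming edge $u$ and a set $C(u)$ of at least two outgoing edges, its *children*. We name it by $u$ and write $p(c)=u$ for $c\in C(u)$. Nodes with one child are excluded, since no flow data can order two edges in series.

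A *fitting forest* $F$ is a set of junctions with distinct incoming edges and disjoint child sets such that
$$\mathbf v_u=\sum_{c\in C(u)}\mathbf v_c\quad\text{at every junction.}$$
Children are strictly lighter than their parent, so there are no cycles. Edges without children are *sinks*, and edges without a parent are *roots*. A *fitting arborescence* has exactly one root, which must be edge $e$. We write $S(c)$ for the set of sinks at or below $c$, so that $\mathbf v_c=\sum_{a\in S(c)}\mathbf v_a$.

If $F$ has $\ell$ sinks, its *deficiency* is $k(F)=\ell-r$. Removing a junction raises the deficiency by one. Call an edge a *pivot* if its row is not in the span of the earlier rows. There are $r$ pivots, and they are sinks in every fitting forest. Hence $k(F)$ is the number of sinks that are not pivots.

For example, the network used for illustration in [1] has
$$x_1=x_2+x_6,\qquad x_2=x_3+x_4+x_5,\qquad x_6=x_7+x_8 .$$
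Suppose that the demands are free except that $x_5=2x_7$. The deficiency is then one, and the data still determine the arborescence. However, the decomposition in [1] finds four equations. Because of the coefficient 2, they do not span the cutset space of any graph.

A *relation* is a vector $\beta\in\mathbb R^e$ with $\beta^T\mathbf X=0$. A *flow of $F$* is a vector in $\mathbb R^e$, of any signs, that is conserved at each junction of $F$. Part (a) below applies a rank inequality of Fan and Hoffman [9].

**Theorem 1.** *Let $F$ be a fitting forest.*

*(a) Let $\beta_1,\dots,\beta_n$ be relations and $\psi_1,\dots,\psi_n$ flows of $F$. Put $M_{ij}=\langle\beta_i,\psi_j\rangle$ and let $N_j\ge\sum_i|M_{ij}|$. Then, omitting terms with $M_{jj}=0$,*
$$\sum_j |M_{jj}|/N_j\le k(F).$$
*The same holds with row sums in place of column sums.*

*(b) The root set $R$ of $F$ has a subset $I$ with $|I|\le k(F)$ such that every subset of $R$ is determined by the sum of its rows and its intersection with $I$.*

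**Proof.** (a) The column space of $\mathbf X$ has codimension $k(F)$ in the space of flows of $F$, and every relation vanishes on it. So $\operatorname{rank}M\le k(F)$. Divide each nonzero column $j$ by $\pm N_j$, making the diagonal nonnegative. All absolute column sums are now at most 1, and so are the moduli of the eigenvalues. The trace is therefore at most the rank. For row sums, transpose.

(b) The sets $S(c)$, $c\in R$, are disjoint. Hence linear dependencies among the root rows map injectively to dependencies among the sink rows, which form a space of dimension $k(F)$. Take $I$ to be the complement of a basis of the root rows. **Q.E.D.**

## 2. Problem Formulation and Approach

Given $\mathbf X$ and $k$, the objective is to find a fitting arborescence of deficiency at most $k$ and to count all such arborescences. The count tells us whether the data determine the network. The sinks are not given.

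Once the edges available to a junction are known, Theorem 1(b) leaves at most $2^k$ choices for it. Two difficulties remain. There are about $e^k$ ways to guess the sinks, and the choices at different junctions could multiply.

Our approach has three steps: (1) a linear program produces a fitting forest of deficiency $O(k)$, (2) this forest reduces the possible sink sets to $2^{O(k)}$, and (3) for each sink set, a dynamic program with $2^{O(k)}$ states per edge finds the arborescences. We do not optimize constants.

## 3. Network Reconstruction from Deficient Flows

### A. Identifying most junctions from data

Take variables $t_u\in[0,1]$ and $P_{uc}\in[0,t_u]$, with $P_{uc}=0$ unless $w(c)<w(u)$. Solve
$$\max\sum_u t_u\quad\text{subject to}\quad \sum_cP_{uc}\mathbf v_c=t_u\mathbf v_u\ \ \forall u,\qquad \sum_uP_{uc}\le1\ \ \forall c. \tag{1}$$
For an optimal solution, the sets $\hat C(u)=\{c:P_{uc}>1/2\}$ are disjoint. Keep the junctions $(u,\hat C(u))$ that satisfy conservation exactly. They form a fitting forest $\hat F$.

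**Theorem 2.** *If $T$ is a fitting arborescence of deficiency at most $k$, then $\hat F$ contains all but at most $1138k$ junctions of $T$. In particular, $k(\hat F)\le1139k$.*

**Proof.** Parents and children refer to $T$. Let $U$ be its set of junctions. The arborescence $T$ gives a solution of (1) with value $|U|$. Pivots have $t_u=0$, and there are at most $|U|+k$ other edges. Hence
$$\sum_{u\in U}(1-t_u)\le k. \tag{2}$$

Each $\beta_u=t_u\mathbf 1_u-\sum_cP_{uc}\mathbf 1_c$ is a relation. Define the *loss* of an edge by $\lambda(c)=1-P_{p(c)c}$, and give the root loss 0. If $\psi$ is conserved at $u$, then
$$\langle\beta_u,\psi\rangle=\sum_c\big(t_u\mathbf 1_{C(u)}(c)-P_{uc}\big)\psi(c).$$
The coefficient of $\psi(c)$ lies in $[0,\lambda(c)]$ for $u=p(c)$. Its absolute values for all other $u$ sum to at most $\lambda(c)$. So if $\psi$ is conserved at every junction of $U'\subseteq U$,
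$$\sum_{u\in U'}|\langle\beta_u,\psi\rangle|\le2\sum_c\lambda(c)|\psi(c)|. \tag{3}$$

At each junction $z$, mark two children with the largest losses, and let $\eta_z$ be the mean of those two losses. Put $\Phi=\sum_{z\in U}\eta_z$.

Start a walk at an edge $g$ and move repeatedly to a uniformly random marked child, stopping at a sink. Let $\pi_g(c)$ be the probability of visiting $c$. The vector $\pi_g$ is conserved at every junction except $p(g)$. Put $\gamma_g=\sum_{y\in U}\pi_g(y)\eta_y$. Since $\sum_g\pi_g(y)\le1+\frac12+\frac14+\dots=2$,
$$\sum_c\lambda(c)\pi_g(c)=\lambda(g)+\gamma_g\le1+\gamma_g,\qquad \sum_g\gamma_g\le2\Phi. \tag{4}$$

*Firstly, we show that $\Phi\le52k$.* For $z\in U$,
$$\langle\beta_z,\pi_z\rangle=\eta_z-(1-t_z)-\theta_z,$$
where $\theta_z$ is the sum of $P_{zc}\pi_z(c)$ over edges $c$ at least two levels below $z$. A contributing edge $c$ is marked, has $\pi_z(c)\le1/4$, and has $p(c)\ne z$. Thus
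$$\sum_z\theta_z\le\tfrac14\sum_{c\text{ marked}}\lambda(c)=\Phi/2.$$
Put $d_z=\max(0,\langle\beta_z,\pi_z\rangle)$. Then $d_z\le\eta_z\le1$, and (2) gives $\sum_zd_z\ge\Phi/2-k$.

Let $s$ permute the children of each junction without fixed points. Then $\psi_z=\pi_z-\pi_{s(z)}$ is a flow of $T$. For the root, omit all terms involving $s(z)$. Since $\pi_{s(z)}(z)=0$, we have $\langle\beta_z,\psi_z\rangle\ge d_z$.

By (3) and (4), column $z$ of the matrix $(\langle\beta_u,\psi_z\rangle)_{u,z\in U}$ has absolute sum at most $N_z=4+2\gamma_z+2\gamma_{s(z)}$. Moreover $\sum_zd_zN_z\le12\Phi$. By Cauchy–Schwarz and Theorem 1(a),
$$\Big(\sum_zd_z\Big)^2\le\Big(\sum_z d_z/N_z\Big)\Big(\sum_zd_zN_z\Big)\le12k\Phi .$$
If $\Phi>2k$, this gives $\Phi^2/4-k\Phi\le12k\Phi$. In all cases $\Phi\le52k$.

*Secondly, we count the rounding errors.* Let $B=\{z:\eta_z\ge1/4\}$, so that $|B|\le208k$. Every edge of loss at least $1/2$ has its parent in $B$. Hence $C(z)\subseteq\hat C(z)$ for $z\in U\setminus B$.

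Let $G$ be the set of $z\in U\setminus B$ for which this inclusion is strict, and choose $g(z)\in\hat C(z)\setminus C(z)$. The edges $g(z)$ are distinct and have loss above $1/2$. So each $\pi_{g(z)}$ is a flow of the forest obtained from $T$ by removing the junctions in $B$. That forest has deficiency at most $209k$.

Consider the matrix $(\langle\beta_u,\pi_{g(z)}\rangle)_{u,z\in G}$. As $g(z)$ is lighter than $z$, we have $\pi_{g(z)}(z)=0$, so each diagonal entry is at most $-1/2$. By (3) and (4), the absolute column sums total at most $2|G|+4\Phi$. Cauchy–Schwarz and Theorem 1(a) give
$$|G|^2\le418k\,(2|G|+208k),$$
whence $|G|\le930k$. All junctions outside $B\cup G$ belong to $\hat F$. **Q.E.D.**

### B. Obtaining the candidate sink sets

**Theorem 3.** *Given $k$ and a fitting forest $F$ of deficiency $\kappa$, one can compute, in time $2^{O(k+\kappa)}$ times a polynomial, a list of at most $2^{3k+2\kappa}$ sets that includes the sink set of every fitting arborescence of deficiency at most $k$. Each listed set consists of the pivots and at most $k$ other edges.*

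**Proof.** Let $\Pi$ be the set of pivots, and let $H$ be the set of the remaining sinks of the unknown arborescence. Then $|H|\le k$ and
$$\sum_{c\in H}\mathbf v_c=\mathbf v_e-\sum_{a\in\Pi}\mathbf v_a. \tag{5}$$
From now on, sinks, children and $S(c)$ refer to $F$. Define $f=\sum_{c\in H}\mathbf 1_{S(c)}$, a function on the sinks of $F$.

We first list the possibilities for $f$. Let $J$ be the set of the $\kappa$ sinks outside $\Pi$. Any two sets $S(c)\cap J$ are nested or disjoint, so there are at most $2\kappa$ distinct nonempty ones. Guess how many members of $H$ give each of them. There are at most $\binom{k+2\kappa}{k}\le2^{k+2\kappa}$ guesses, and each determines $f$ on $J$. The left side of (5) equals $\sum_af(a)\mathbf v_a$, and the pivot rows are independent. So (5) determines $f$ on $\Pi$.

Next we recover $H$ from $f$. Regard $H$ as a multiset. Whenever it contains all children of a junction, replace one copy of each by their parent. This preserves $f$ and decreases the size, so it ends with a multiset $H_0$ that omits some child of every junction.

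From any edge $c$ one can therefore descend to a sink without meeting $H_0$ below $c$. Hence the number of members of $H_0$ at or above $c$ is $\min_{a\in S(c)}f(a)$. This computes $H_0$ from $f$.

Finally, $H$ arises from $H_0$ by repeatedly splitting an edge into its children. The history of splits is a forest with at most $k$ leaves, and so at most $2k$ vertices. One bit per vertex, in depth-first order, records whether that vertex is split. This leaves at most $4^k$ possibilities. We discard every guess that does not yield a set of at most $k$ non-pivots. **Q.E.D.**

### C. Reconstructing the arborescence

We now compare fitting forests with the same sinks. It is not enough to know that any two differ at $O(k)$ junctions, since that allows $e^{O(k)}$ locations for the differences. The square roots in the next theorem control the locations as well.

**Theorem 4.** *Let $T$ be a fitting forest of deficiency at most $k$. Let $F$ be a random fitting forest with the same sinks, drawn from any distribution. For each junction $u$, put $q_u=\Pr[C_F(u)\ne C_T(u)]$. Then*
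$$Q:=\sum_u\sqrt{q_u}\le72k .$$

**Proof.** Tree terminology refers to $T$, and we consider only forests $F$ of positive probability. Call an edge *active* if it is at or above some $u$ with $q_u>0$, and *quiet* otherwise. We use two observations.

- (O1) An edge strictly below a quiet edge has the same parent in $F$ as in $T$.
- (O2) If $C_F(u)\ne C_T(u)$, then $C_T(u)\not\subseteq C_F(u)$, because the two sets have equal total weight.

*Firstly, at most $2k$ active edges have no active child.* Let $L$ be the set of these edges. The sets $S(u)$, $u\in L$, are disjoint. For each $u\in L$, choose a forest $F$ that changes $C(u)$, and put $\beta_u=\mathbf 1_u-\mathbf 1_{C_F(u)}$. For $z\in L$, define a flow of $T$ by
$$\psi_z(c)=\sum_{a\in S(c)\cap S(z)}w(a).$$

The matrix $M_{uz}=\langle\beta_u,\psi_z\rangle$ is nonpositive off the diagonal. The sum of row $u$ is at least $w(u)-\sum_{c\in C_F(u)}w(c)=0$.

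If $c\in C_F(u)$ and $S(c)$ meets $S(u)$, then $c$ lies below $u$, being lighter. By (O1), $c\in C_T(u)$. So $M_{uu}$ is the weight of $C_T(u)\setminus C_F(u)$, which is positive by (O2). Each row thus has absolute sum at most $2M_{uu}$, and Theorem 1(a) gives $|L|\le2k$.

It follows that at most $2k$ active edges have two or more active children. Call an active edge $z$ a *link* if it has exactly one active child, denoted $z^-$. Fix a quiet child $a(z)$ of every link.

The links form at most $4k$ maximal vertical paths, each ending just above a different active edge that is not a link. Call a link $z$ *inner* if $p(z)$ and $z^-$ are both links. At most $4k+8k=12k$ active edges are not inner.

*Secondly, we bound the contribution of inner links.* For inner $z$, let $g$ range over $a(z^-)$ and the quiet children of $z$. Call $g$ a *witness* for $z$ if $C_F(z)$ contains no edge of the path from $g$ up to $z$, including $g$. Let $\omega_z$ be the probability that $z$ has a witness. For other active edges put $\omega_z=1$.

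Suppose that $F$ changes $C(z)$ at an inner link $z$ that has no witness. Then $C_F(z)$ contains all quiet children of $z$. By (O2) it omits $z^-$, so it must contain $a(z^-)$. Hence $a(z^-)$ is a witness for $z^-$, if $z^-$ is inner. Therefore $q_z\le\omega_z+\omega_{z^-}$, and
$$Q\le24k+2\sum_{z\text{ inner}}\sqrt{\omega_z}. \tag{6}$$

Form a square matrix indexed by the pairs $(z,g)$. Its rows come from the relations
$$\beta_{zg}=\mathbb E\Big[\,[g\text{ is the lowest-numbered witness for }z]\,\big(\mathbf 1_z-\mathbf 1_{C_F(z)}\big)\Big].$$
Its columns come from flows $\psi_{zg}$ of $T$. The flow $\psi_{zg}$ equals $+1$ on a fixed path from $z$ through $g$ to a sink, $-1$ on a fixed path from $a(p(z))$ to a sink, and 0 elsewhere.

When $g$ is a witness, $C_F(z)$ misses the whole positive path, by (O1). Then $\langle\mathbf 1_z-\mathbf 1_{C_F(z)},\psi_{zg}\rangle\ge1$. So the diagonal entries belonging to $z$ sum to at least $\omega_z$.

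The absolute sum of column $(z,g)$ is at most
$$\mathbb E\sum_u\big|\langle\mathbf 1_{C_T(u)}-\mathbf 1_{C_F(u)},\psi_{zg}\rangle\big| .$$
This is at most twice the expected number of edges in the support of $\psi_{zg}$ that do not keep their parent in $F$. By (O1), the only candidates are two children of $p(z)$, one child of $z$, and at most one child of $z^-$. The column sum is thus at most
$$N_z=4q_{p(z)}+2q_z+2q_{z^-}.$$

Both $z\mapsto p(z)$ and $z\mapsto z^-$ are injective on inner links. So $\sum_zN_z\le8\sum_uq_u\le8Q$. Theorem 1(a) gives $\sum_z\omega_z/N_z\le k$. By Cauchy–Schwarz and (6),
$$Q\le24k+2\sqrt{8kQ},$$
which implies $Q\le72k$. **Q.E.D.**

**Corollary 1.** *The fitting forests with a given sink set and deficiency at most $k$ have at most $2^{217k}$ distinct root sets. There are at most $2^{144k}(72k+1)^{73k}$ such forests.*

**Proof.** Fix one such forest $T$, and let $D(F)$ be the set of junctions at which $F$ differs from it. Theorem 4 for a point mass gives $|D(F)|\le72k$.

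Now choose one forest for each possible value of $D$, and draw uniformly among them. The binary entropy of $q$ is at most $2\sqrt q$. By subadditivity of entropy, $D$ takes at most $2^{2Q}\le2^{144k}$ values.

Fix $D$ and remove its junctions from $T$. The resulting forest has deficiency at most $73k$. A forest $F$ with $D(F)=D$ partitions the roots of this forest into the sets $C_F(u)$, $u\in D$, and the root set of $F$. Each part has a prescribed sum of rows. For the last part it is the sum over all sinks.

By Theorem 1(b), each part is determined by its intersection with a fixed set of at most $73k$ edges. This leaves at most $2^{73k}$ root sets and at most $(72k+1)^{73k}$ forests for each $D$. **Q.E.D.**

**Corollary 2.** *At most $(k+1)^{O(k)}$ fitting arborescences have deficiency at most $k$.*

**Proof.** If there is one, use it as $F$ in Theorem 3, and apply Corollary 1 to each listed sink set. **Q.E.D.**

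These results justify the following procedure.

> **Algorithm 1. Reconstruction from deficient flows**
>
> **Input:** $\mathbf X$ and $k$.
>
> **Output:** the number of fitting arborescences of deficiency at most $k$, and one of them if any exists.
>
> 1. Compute $\hat F$ from (1). If $k(\hat F)>1139k$, return zero.
> 2. List the candidate sink sets $\Lambda$ by Theorem 3 with $F=\hat F$.
> 3. For each distinct $\Lambda$, start from the state $R=\emptyset$. For $u=1,\dots,e$:
>    - If $u\in\Lambda$, replace each state $R$ by $R\cup\{u\}$.
>    - Otherwise, replace it by all states $(R\setminus C)\cup\{u\}$ with $C\subseteq R$, $|C|\ge2$ and $\sum_{c\in C}\mathbf v_c=\mathbf v_u$.
>    - Merge equal states, storing the number of histories and one history for each.
> 4. Return the total number of histories ending in $\{e\}$, and one such history.

## 4. Illustrative Examples

### A. The bounds for arborescences are sharp

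Take an arborescence with $k+1$ sinks attached to distinct junctions. Give these sinks identical demands, and let the demands be otherwise free. The deficiency is $k$. Permuting the labels of these sinks gives $(k+1)!$ fitting arborescences, which matches Corollary 2 up to the constant in the exponent.

Under a uniformly random permutation, any proposed forest has in expectation at most one of these $k+1$ junctions right. So every method misses at least $k$ junctions on some instance. Theorem 2 is thus optimal up to its constant.

### B. With loops, one missing steady state is enough

Consider a supply ring $s_0,\dots,s_{n-1}$ and a return ring $t_0,\dots,t_{n-1}$, where $n\ge3$. The edges are:

- $a_i:s_i\to s_{i+1}$ and $b_i:t_{i+1}\to t_i$ for $0\le i\le n-2$;
- $a_{n-1}:s_0\to s_{n-1}$ and $b_{n-1}:t_{n-1}\to t_0$;
- $c_i:s_i\to t_i$ for $i\ge1$, and $c_0:t_0\to s_0$.

Let $t_0$ be the environment node of [1], into which sources and sinks are merged. This is then the conservation graph of a single-source network without directed cycles. It is 3-connected, so its full flow space determines the underlying graph [10]. That space has dimension $3n-2n+1=n+1$.

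The flows with $x(a_i)=x(b_i)$ for all $i$ form a subspace of dimension $n$, since the values $x(a_i)$ are free and determine the rest. This subspace contains a strictly positive flow, obtained by taking the $x(a_i)$ positive and decreasing. It therefore has a basis of positive flows. Take that basis as the data, which are one steady state short of full rank.

Exchanging the labels $a_i$ and $b_i$ for any set of indices gives another fitting network. The only cycles avoiding all $c_i$ are the two rings. So these $2^n$ networks have $2^{n-1}$ different cycle spaces, and the ambiguity goes beyond 2-isomorphism.

Moreover, any given triple of edge labels forms a node in at most half of the networks. Every true node meets some $c_i$, and a proposed graph has at most $2n$ nodes that do so. Hence every method misses at least half of the nodes on some instance. Neither Theorem 2 nor Corollary 2 extends to networks with loops.

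## 5. Time Complexity

### A. Upper bound

**Theorem 5.** *Algorithm 1 is correct and runs in time $2^{O(k)}$ times a polynomial in the bit length of $\mathbf X$. In particular, it is polynomial when $k=O(\log e)$.*

**Proof.** Linear programming takes polynomial time, and Theorems 2 and 3 cover steps 1 and 2.

Children precede their parents in the numbering. By induction, the histories after edge $u$ correspond bijectively to the fitting forests of the first $u$ rows with sink set $\Lambda\cap\{1,\dots,u\}$. The state of a history is its root set. This proves correctness.

These forests have at most $k$ non-pivot sinks. Corollary 1, applied to the first $u$ rows, bounds the number of states by $2^{217k}$. By Theorem 1(b), the successors of a state can be listed by solving at most $2^k$ linear systems. **Q.E.D.**

### B. Lower bound

The Exponential Time Hypothesis (ETH) states that, for some $\epsilon>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\epsilon n})$. Randomized ETH states the same for bounded-error algorithms. We use two published results.

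- For every $\epsilon>0$, a 3-CNF formula can be written, in time $2^{\epsilon n}$ times a polynomial, as a disjunction of at most $2^{\epsilon n}$ 3-CNF formulas on the same variables, each with $O_\epsilon(n)$ clauses [11].
- If 3-SAT restricted to formulas with at most one solution can be solved in time $O(2^{\epsilon n})$ for every $\epsilon>0$, then randomized ETH fails [12].

**Theorem 6.** *Let $h(e)/\log e\to\infty$. Consider the task of finding a fitting arborescence, given $n_s\ge\ell-h(e)$ linearly independent steady states of an arborescence with $\ell$ sinks. Suppose also that the sinks are given and that every sink flow is 1, 2 or 3.*

*(a) Under ETH, no polynomial-time algorithm solves this task, even for binary arborescences.*

*(b) Under randomized ETH, none solves it even when exactly one arborescence fits the data.*

*In each case, when the deficiency $k$ is unrestricted, no algorithm runs in time $2^{o(k)}$ times a polynomial.*

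Construction (a) adapts the actual and dummy items of Garey and Johnson's partition reductions [13]. Construction (b) is a form of the usual binary-system formulation of connectivity inference [4].

**Proof.** *From formulas to exact covers.* Take a 3-CNF formula with $n$ variables and $O(n)$ clauses. Let $\Omega$ have one element for each variable $x$, each clause $c$, and each pair $(x,c)$ with $x$ occurring in $c$. Form a family $\mathcal S$ of subsets of $\Omega$ as follows.

- For each $x$, take $\{x\}$, meaning $x=1$, and $\{x\}\cup\{(x,c):x\text{ occurs in }c\}$, meaning $x=0$.
- For each $c$ and each satisfying assignment $\alpha$ of its variables, take $\{c\}\cup\{(x,c):\alpha(x)=1\}$.

Exact covers of $\Omega$ correspond bijectively to satisfying assignments, and $\sum_{A\in\mathcal S}|A|=O(n)$.

Each row constructed below has three blocks: a positive integer called its *size*, a tag block with one unit vector $\tau_A$ for each $A\in\mathcal S$, and a final block. We temporarily allow negative entries in the final block.

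In both constructions, a unique edge has the largest size, and that size equals the number of edges of size 1. Those edges must be sinks, and they account for the whole size of the root. So they are exactly the sinks of any fitting arborescence.

*Construction (a).* The final block has unit vectors $\mathbf a_i,\mathbf b_i$ for $i\in\Omega$. If $i$ lies in $d_i$ sets, create one edge for each of the two rows $(1,0,\pm\mathbf a_i)$, and $d_i-1$ edges for each of $(1,0,\pm\mathbf b_i)$. Call these the *shared* edges.

For $A=\{i_1,\dots,i_t\}\in\mathcal S$, walk from the origin by the steps
$$\mathbf a_{i_1},\mathbf b_{i_1},\dots,\mathbf a_{i_t},\mathbf b_{i_t},\ -\mathbf a_{i_1},-\mathbf b_{i_1},\dots,-\mathbf a_{i_t},-\mathbf b_{i_t}.$$
The walk visits a cycle of points $\mathbf y_0,\dots,\mathbf y_{4t-1}$. Two points at cyclic distance $d$ differ in exactly $d$ coordinates. Create an edge $(1,\tau_A,\mathbf y_j)$ for each even $j$, and an edge $(2,\tau_A,\mathbf y_j)$ for each odd $j$.

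Finally, choose any binary tree whose leaves are all the edges of size 2. For each of its internal vertices, create an edge carrying the sum of the leaf rows below it. The root has size $4\sum_A|A|$, which is the number of edges of size 1.

In a fitting arborescence, each edge of size 2 has two children of size 1. The tags force one child to come from the same cycle and the other to be shared. A shared edge changes just one coordinate of the final block, so the first child is a neighbour on the cycle.

Each cycle is therefore paired by one of its two perfect matchings. The first matching uses shared edges $+\mathbf a_i$ and $-\mathbf a_i$ for every $i\in A$. The second uses $+\mathbf b_i$ and $-\mathbf b_i$.

There are as many shared edges as edges of size 2, so every shared edge is used exactly once. Hence the sets using the first matching form an exact cover. Conversely, an exact cover uses precisely the available shared edges and gives a fitting binary arborescence.

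*Construction (b).* Let $N=|\mathcal S|\ge2$. For each $A\in\mathcal S$, create edges $(1,\tau_A,\mathbf 1_A)$ and $(1,\tau_A,0)$. Add edges $u$ and $u'$ with
$$\mathbf v_u=\Big(N,\sum_A\tau_A,\mathbf 1_\Omega\Big),\qquad \mathbf v_{u'}=\Big(N,\sum_A\tau_A,\sum_A\mathbf 1_A-\mathbf 1_\Omega\Big),$$
and a root carrying their sum.

Since $u$ and $u'$ have equal size, neither lies below the other. In a fitting arborescence they therefore divide the sinks between them. The edge $u$ takes exactly one sink with each tag, and its final block requires this choice to be an exact cover. Conversely, every exact cover gives such an arborescence, so the two are in bijection.

*Padding.* Both constructions have $O(n)$ edges, and so deficiency $O(n)$ when the formula is satisfiable. We can enlarge either one as follows. Add a new column, zero on all old rows. Add an edge of size 1 whose only other nonzero entry is a 1 in that column. Add a new root equal to the sum of this edge and the old root.

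The new column forces the new sink to be a child of the new root. Its size forces the old root to be one as well, and these two exhaust the new root's size. So the fitting arborescences are exactly the extensions of the old ones. The rank and the number of sinks both increase by one, leaving the deficiency unchanged. Binary arborescences stay binary. This step may be repeated.

Every entry is at most the size of its row in absolute value. Add twice the size column to every other column, and retain a basis of the columns. The column space is unchanged, and so are the fitting arborescences. All entries are now positive, the columns are independent, and all sink flows lie in $\{1,2,3\}$.

*Running time.* A reconstruction algorithm decides satisfiability if we run it for its time bound and check its output. Without padding, time $2^{o(k)}$ times a polynomial would decide the formula in time $2^{o(n)}$.

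For a polynomial-time algorithm as in the statement, fix $\delta>0$ and pad until $e=\Theta(2^{\delta n})$. The deficiency is then $O(\delta^{-1}\log e)$, which is at most $h(e)$ for large $n$. The formula is decided in time $2^{O(\delta n)}$, where the constant depends only on the algorithm. Since $\delta$ is arbitrary, construction (a) and [11] contradict ETH.

If a formula has at most one solution, so does each formula in its decomposition from [11]. Construction (b) and [12] then contradict randomized ETH. **Q.E.D.**

## 6. Conclusions

Under ETH, the full-rank requirement behind the method of [1] can be relaxed by $O(\log e)$ dimensions in polynomial time, and by no asymptotically larger amount. Beyond that point, reconstruction is hard even for binary networks. Under randomized ETH, it is also hard for data that determine the network uniquely. For every deficiency $k$, a linear program still recovers all but $O(k)$ junctions, and this order cannot be improved.

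The lower bound concerns worst-case demands and does not exclude larger savings for random ones. The algorithms assume exact data, and the proved constants are large. We leave open the complexity of finding a fitting network with loops at fixed deficiency, where Section 4B shows that the solutions can be exponentially many.
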